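# Tight Bounds on the Number of Lower Bounding Functionals for the Multi-Vehicle Routing Problem with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many linear inequalities are needed to describe the recourse cost in the vehicle routing problem with stochastic demands. We assume metric costs, the classical recourse policy and expected capacity constraints. A family of lower bounding functionals is called ε-tight if, at every feasible integer solution, it underestimates the recourse cost by at most ε times the routing cost. With $n$ customers and $m$ vehicles, general partial routes having at most $\lceil 2/\varepsilon\rceil$ unstructured vertex sets yield an ε-tight family of size at most $\min\{5m/\varepsilon,n\}^n$. In the worst case, no family of linear inequalities in the routing variables and one recourse variable does essentially better: the least size is $\min\{m/\varepsilon,n\}^{(1+o(1))n}$ as $\varepsilon\to0$ and $n/m\to\infty$.

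For Poisson demands and an integer capacity, $O(1/\sqrt\varepsilon)$ unstructured sets suffice. Both orders are best possible: below a constant fraction of either, some single-vehicle instances require $n^{\Omega(n)}$ partial-route inequalities to certify a fixed gap ε. Finally, an ε-tight family of disaggregated path, set and edge-set cuts may need $\min\{1/\varepsilon,n\}^{\Omega(n)}$ members for small ε, even with one vehicle and identically distributed Poisson demands.

**Keywords:** Stochastic vehicle routing, integer L-shaped algorithm, general partial routes, lower bounding functionals, relaxation complexity.

## 1. Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the quantities to be collected are known. Under the classical recourse policy, a vehicle that overflows at a customer makes a round trip to the depot and then continues its route (Dror et al. [1]). The objective is to minimize the planned cost plus the expected cost of these trips.

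The integer L-shaped algorithm of Laporte and Louveaux [7] replaces the recourse cost with a variable, which is bounded below by linear inequalities called lower bounding functionals (LBFs). Hjorring and Holt [2] derived LBFs from partial routes, which prescribe the two ends of a route and leave one set of customers unordered. Laporte et al. [8] extended them to several vehicles. Jabali et al. [4] allowed any number of unordered sets and compared three aggregation rules, yielding α-, β- and γ-routes. In their experiments, a weak bound applying to many solutions did better than a strong bound applying to few. They suggested that other aggregation rules be explored.

Later work has concentrated on new inequalities. Hoogendoorn and Spliet [3] corrected the functional of [4] and split the recourse variable by route. Parada et al. [12] split it by customer and introduced path and set cuts, which Legault et al. [9] generalized to edge-set cuts. Ota and Fukasawa [10] unified the route-based and customer-based formulations, and in [11] they introduced recourse variables indexed by scenario.

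We ask how much of a route a cut must remember, and whether some other kind of LBF could get by with far fewer cuts than partial routes. We know of no previous answer. The closest result for the VRPSD is due to Legault et al. [9], who give instances where one edge-set cut replaces arbitrarily many earlier cuts. For deterministic problems, Kaibel and Weltge [6], building on Jeroslow [5], show that the smallest integer formulation of the traveling salesman problem in the edge variables has $2^{\Theta(n)}$ inequalities. We borrow their idea of exchanging edges between two integer points without changing their sum.

Our contribution has three parts. All assume metric costs, the classical policy and expected capacity constraints.

1. We introduce δ-routes, which recover the recourse cost to within ε times the routing cost. They use $O(1/\varepsilon)$ unordered sets in general, and $O(1/\sqrt\varepsilon)$ for Poisson demands and an integer capacity (Theorem 4.3).
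2. We prove that for general demands the resulting number of cuts is worst-case optimal among all LBFs, including the leading constant of its logarithm (Theorem 5.3). We also obtain a lower bound of the same logarithmic order for the disaggregated cuts of [9] and [12] with one vehicle (Theorem 5.4).
3. We show that neither order for the number of unordered sets can be reduced, even if the cuts only have to certify an optimality gap (Theorem 6.2). The generalization of Jabali et al. thus lowers the worst-case number of cuts for a small fixed gap and one vehicle from $n^{\Theta(n)}$ to $2^{O(n)}$.

Sections 2 and 3 describe the model and general partial routes. Section 4 constructs δ-routes. Sections 5 and 6 contain the lower bounds, and Section 7 concludes.

## 2. Model and algorithmic framework

We state the model in Section 2.1 and define the accuracy of a family of cuts in Section 2.2.

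### 2.1 The VRPSD model

Vertex 0 is the depot, where $m$ vehicles of capacity $D$ are based, and $1,\dots,n$ are the customers. The costs $c_{ij}$ are non-negative, symmetric and satisfy the triangle inequality. Several vertices may share a location. We write $d_i=c_{0i}$.

The demands $\xi_i$ are independent and non-negative, possibly zero, with means $\mu_i$. Their sums over a set $S$ are written $\xi(S)$ and $\mu(S)$. A feasible solution partitions the customers into $m$ routes, each of expected demand at most $D$. Let $X$ be the set of edge incidence vectors of these solutions. The problem is

$$z^*=\min_{x\in X}\ cx+\mathcal Q(x).$$

The expected number of failures incurred in serving $S$ with an initially empty vehicle is

$$F(S)=\sum_{l\ge1}\Pr\big(\xi(S)>lD\big)\le \mu(S)/D. \tag{1}$$

An oriented route $(i_1,\dots,i_t)$, with $S_j=\{i_1,\dots,i_j\}$, has expected recourse cost

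$$2\sum_{j=1}^t d_{i_j}\big(F(S_j)-F(S_{j-1})\big). \tag{2}$$

The recourse cost $\mathcal Q(\rho)$ of a route ρ is the smaller value of (2) over its two orientations. The value $\mathcal Q(x)$ is the sum of these costs over the routes of $x$.

### 2.2 The integer L-shaped algorithm

The algorithm minimizes $cx+\Theta$ by branch-and-cut while adding constraints $\Theta\ge\ell(x)$.

**Definition 2.1.** *An LBF is any affine function ℓ with $\ell(x)\le\mathcal Q(x)$ for all $x\in X$. Let $0\le\varepsilon\le1$.*

- *The LBF ℓ is* ε-tight at $x$ *if $\ell(x)\ge\mathcal Q(x)-\varepsilon\,cx$.*
- *A finite family $\mathcal F$ of LBFs is* ε-tight *if some member is ε-tight at each $x\in X$.*
- *The family* certifies the gap ε *if $cx+\max_{\ell\in\mathcal F}\ell(x)\ge(1-\varepsilon)z^*$ for all $x\in X$.*

An ε-tight family certifies the gap ε, and a 0-tight family is an exact description of $\mathcal Q$ on $X$. Let $N(n,m,\varepsilon)$ be the smallest number such that every instance with $n$ customers and $m$ vehicles has an ε-tight family of at most that size.

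## 3. General partial routes

A *partial route* $h$ is a sequence of disjoint non-empty customer sets, called *blocks*. A block with two or more customers is an *unstructured vertex set* (UVS), and no two UVSs may be consecutive. The runs of singleton blocks are the chains of [4]. An α-route has at most one UVS. A route is *compatible* with $h$ if, in one of its orientations, it serves exactly the blocks of $h$, one after the other.

Let $P_h^*$ be the least recourse cost of a compatible route. Jabali et al. [4] bound it below by merging each UVS into one artificial customer. Equivalently, their bound $P_h\le P_h^*$ is obtained by replacing each $d_i$ in (2) with the smallest value in its block and taking the cheaper orientation.

Hoogendoorn and Spliet [3] (see also [10]) construct an affine function $W_h$ with the following property: for $x\in X$, $W_h(x)=1$ if $x$ contains a route compatible with $h$, and $W_h(x)\le0$ otherwise. We use nothing else about $W_h$.

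Let $h_1,\dots,h_m$ partition the customers, let $L\le\min_{x\in X}\mathcal Q(x)$, and let $L\le P\le\sum_aP^*_{h_a}$. The *partial-route inequality*

$$\Theta\ge L+(P-L)\Big(\sum_{a=1}^mW_{h_a}(x)-m+1\Big) \tag{3}$$

is valid. Its right-hand side equals $P$ at solutions compatible with all the $h_a$, and is at most $L$ elsewhere on $X$.

## 4. Lower bounding functionals based on δ-routes

Sections 4.1 and 4.2 give two rules for aggregating a route ρ of length $c(\rho)$. We call the resulting partial routes *δ-routes*. Section 4.3 counts the corresponding inequalities.

The *spread* of a set $B$ is $\Delta(B)=\max_{i\in B}d_i-\min_{i\in B}d_i$. By the triangle inequality, the spread of a subpath is at most its length.

### 4.1 Arbitrary demands

**Lemma 4.1.** *For every integer $k\ge1$, each route ρ of a feasible solution is compatible with a partial route $h$ having at most $2k-1$ blocks and at most $k$ UVSs, such that $P_h\ge\mathcal Q(\rho)-2c(\rho)/k$.*

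*Proof.* Scan ρ, starting with an empty open block. Add the next customer to the open block if the spread remains at most $c(\rho)/k$. Otherwise close the block, make this customer a singleton block, and open a new empty block.

A closed block and the singleton following it form a subpath longer than $c(\rho)/k$. These subpaths are disjoint, so there are at most $k-1$ of them. This gives the bounds on the numbers of blocks and UVSs.

Passing from (2) to $P_h$ lowers each $d_i$ by at most $c(\rho)/k$. In either orientation, the increments of $F$ in (2) are non-negative and sum to at most 1 by (1). The loss is therefore at most $2c(\rho)/k$. □

### 4.2 Poisson demands

Suppose that the demands are Poisson and that $D$ is an integer. Let $\Phi_l(u)$ be the probability that a Poisson variable of mean $u$ exceeds $lD$, and let $\Phi=\sum_{l\ge1}\Phi_l$. Then $F(S)=\Phi(\mu(S))$, and $\Phi_l'(u)=e^{-u}u^{lD}/(lD)!$ is non-decreasing on $[0,D]$.

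Represent the customers of an oriented route by consecutive intervals of lengths $\mu_i$, starting at 0. Let $d(u)=d_i$ on the interval of customer $i$. Then (2) equals $2\int d(u)\Phi'(u)\,du$.

A block occupies the same interval whatever its internal order. Since $\Phi'$ is non-decreasing, $P_h^*$ is obtained by sorting each UVS by non-increasing $d_i$, once for each orientation. For a single set, this monotonicity and this ordering are due to Parada et al. [12]. We show that the sorted bound has a quadratically smaller error.

**Lemma 4.2.** *For Poisson demands, integer $D$ and every integer $k\ge1$, each route ρ of a feasible solution is compatible with a partial route $h$ having at most $4k-3$ blocks and at most $2k-1$ UVSs, such that $P_h^*\ge\mathcal Q(\rho)-54c(\rho)/k^2$.*

*Proof.* Let $H=\sum_{l\ge1}\sqrt{\Phi_l}$. The Chernoff bound gives $\sqrt{\Phi_l(D)}\le t_l$, where $t_l=(e^{l-1}/l^l)^{1/2}$. We have $t_1+\dots+t_4<2.63$, $t_4<0.29$ and $t_{l+1}/t_l\le l^{-1/2}$. Hence $H(D)<3$.

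We claim that, for $0\le a\le b\le D$,

$$\Phi(b)-\Phi(a)-(b-a)\Phi'(a)\le3\big(H(b)-H(a)\big)^2. \tag{4}$$

The ratio $\Phi_l(u)/\Phi_l'(u)=\sum_{j>lD}u^{j-lD}(lD)!/j!$ increases with $u$, so $\ln\Phi_l$ is concave. Put $p=\sqrt{\Phi_l(a)}$ and $q=\sqrt{\Phi_l(b)}$. For $a>0$, concavity gives

$$(b-a)\Phi_l'(a)\ge2p^2\ln(q/p)\ge2p^2(1-p/q).$$

Therefore

$$\Phi_l(b)-\Phi_l(a)-(b-a)\Phi_l'(a)\le\frac{(q-p)^2(q+2p)}{q}\le3(q-p)^2.$$

For $a=0$ the left-hand side is $q^2$, so the final bound still holds. Summing over $l$ proves (4).

In each orientation, mark a customer if its interval $[a,b]$ satisfies $H(a)<3i/k\le H(b)$ for some $i\in\{1,\dots,k-1\}$. At most $2k-2$ customers are marked in all. Let the blocks of $h$ be the marked singletons and the maximal runs of unmarked customers. In both orientations, $H$ increases by at most $3/k$ over each run.

Fix an orientation and reorder a run $B$ occupying $[a,b]$, so that $d(u)$ becomes $\tilde d(u)$. These two functions have the same integral over $[a,b]$ and differ by at most $\Delta(B)$. By (4), the recourse cost decreases by

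$$2\int_a^b\big(d(u)-\tilde d(u)\big)\big(\Phi'(u)-\Phi'(a)\big)\,du\le2\Delta(B)\cdot3(3/k)^2.$$

The spreads of the runs sum to at most $c(\rho)$, which proves the lemma. □

### 4.3 Number of inequalities

**Theorem 4.3.** *Let $0<\varepsilon\le1$.*

*(a) Every instance has an ε-tight family of at most $\min\{5m/\varepsilon,n\}^n$ inequalities (3), with at most $\lceil2/\varepsilon\rceil$ UVSs per partial route.*

*(b) For Poisson demands and integer $D$, there is such a family of size at most $\min\{31m/\sqrt\varepsilon,n\}^n$, with at most $16/\sqrt\varepsilon$ UVSs per partial route.*

*Proof.* For (a), apply Lemma 4.1 with $k=\lceil2/\varepsilon\rceil$ to the routes of each $x\in X$. Inequality (3) with $L=0$ and $P=\sum_aP_{h_a}$ is ε-tight at $x$. It is determined by giving each customer a route number and a block number, and $2k-1\le5/\varepsilon$. Hence at most $(5m/\varepsilon)^n$ distinct inequalities arise. Also $|X|\le n^n$, because a solution is determined by the successor of each customer.

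For (b), use Lemma 4.2 with $k=\lceil\sqrt{54/\varepsilon}\,\rceil$ and $P=\sum_aP^*_{h_a}$. Here $4k-3\le31/\sqrt\varepsilon$ and $2k-1\le16/\sqrt\varepsilon$. □

Using singleton blocks only, we similarly obtain $N(n,m,0)\le n^n$.

The inequalities can be generated as needed, starting from $\Theta\ge0$. At an integer solution $x$, update the incumbent. Add the inequality of $x$ if $\Theta<\mathcal Q(x)-\varepsilon\,cx$, and fathom the node otherwise. No inequality is generated twice, and the final incumbent costs at most $(1+\varepsilon)z^*$.

## 5. Lower bounds for arbitrary functionals

Section 5.1 constructs an instance, and Section 5.2 shows that no LBF is accurate at many of its solutions. Section 5.3 treats identically distributed demands and disaggregated cuts.

### 5.1 Description of the instance

Fix positive integers $m,\lambda,r,T$. Put $K=m\lambda$ and let $n\ge KT(r+1)+K+m$.

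The *remote* customers $b_1,\dots,b_m$ and $f_1,\dots,f_K$ are at distance 1 from the depot and 2 from each other. All other customers are located at the depot and are called *local*. They include *spacers* $s_{tk}$ and *items* $e_{tij}$, where $1\le t\le T$, $1\le k\le K$, $0\le i<r$ and $0\le j<K$.

Each $f_k$ has demand 1, item $e_{tij}$ has demand $\lambda(1+jK^i)$, and every other local customer has demand λ. The capacity $D$ is twice the sum of these deterministic demands. The demands of $b_1,\dots,b_m$ are specified below.

A *word* is a sequence $u=(u_1,\dots,u_T)$, whose *letter* $u_t$ consists of $r$ bijections $\pi_{ti}:\{1,\dots,K\}\to\{0,\dots,K-1\}$. A word defines $K$ paths, called *lanes*. For $t=1,\dots,T$ in turn, lane $k$ visits $s_{tk}$ and then the items $e_{t,i,\pi_{ti}(k)}$ for $i=0,\dots,r-1$. It ends at $f_k$.

In the solution $x(u)$, route $a$ visits $b_a$ and then lanes $(a-1)\lambda+1,\dots,a\lambda$. We call this its *forward* orientation. The remaining local customers are appended to route 1 in a fixed order. Because the spacers separate the letters, there are vectors $x^0$ and $x^t(u_t)$ such that

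$$x(u)=x^0+\sum_{t=1}^Tx^t(u_t). \tag{5}$$

Let $z_k(u_t)=\sum_i\pi_{ti}(k)K^i$. This number lies in $\{0,\dots,K^r-1\}$, and its digits in base $K$ identify the items that $u_t$ assigns to lane $k$. Let $Z_k(u_t)$ be the sum of $z_{k'}(u_t)$ over the lanes $k'\le k$ on the route of lane $k$.

If lane $k$ is on route $a$, the demand collected strictly between $b_a$ and $f_k$ is

$$A_k(u)=A_k^0+\lambda\sum_{t=1}^TZ_k(u_t), \tag{6}$$

where $A_k^0$ does not depend on $u$. Local demands are multiples of λ and each $f_k$ adds 1. Hence the $A_k^0$ of one route are pairwise incongruent modulo λ.

The vector $(A_k(u))_k$ is determined by the $K$ sums $\sum_tz_k(u_t)$, so it takes at most $(TK^r)^K$ values. Let $(\bar A_k)_k$ be a most frequent value, and let $U$ be the set of words attaining it. Then

$$|U|\ge\frac{(K!)^{rT}}{(TK^r)^K}. \tag{7}$$

The demand of $b_a$ is 0 with probability $1/2$. For each lane $k$ of route $a$, it is $D-\bar A_k$ with probability $1/(2\lambda)$.

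**Lemma 5.1.** *For every word $u$, we have $x(u)\in X$, $cx(u)\le4K$ and*

$$\mathcal Q(x(u))\le\frac1\lambda\,\big|\{k:A_k(u)=\bar A_k\}\big|.$$

*If $u\in U$, then $\mathcal Q(x(u))=m$.*

*Proof.* Each $b_a$ has expected demand at most $D/2$, and the deterministic demands total $D/2$. Thus $x(u)$ is feasible. Its cost is $2(K+m)\le4K$.

A route collects less than $2D$, so it fails at most once. It does not fail when $b_a$ has demand 0. Suppose that $b_a$ has demand $D-\bar A_k$, and consider the forward orientation. There is no failure at $b_a$, and a failure at a local customer is free. A failure occurs at $f_{k'}$ exactly when $A_{k'}(u)=\bar A_k$, which forces $k'=k$ by the incongruence noted above. This failure costs 2, and the stated bound follows.

For $u\in U$, each route therefore has forward recourse cost 1. Its deterministic load exceeds each of its $\bar A_k$. In the reverse orientation it thus fails at $b_a$ with probability $1/2$, which also costs 1. □

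### 5.2 Solutions covered by one functional

**Lemma 5.2.** *Suppose that $\eta=16\varepsilon\lambda\le1$. Every LBF is ε-tight at $x(u)$ for at most $2^K(K!)^{\eta rT}$ words $u\in U$.*

*Proof.* Let ℓ be ε-tight at $x(u)$ and $x(u')$, with $u,u'\in U$. Form a random word $y$ by taking each letter from $u$ or $u'$, independently and with equal probabilities. By (5), the expectation of $x(y)$ is the midpoint of $x(u)$ and $x(u')$. Lemma 5.1 gives

$$m-4\varepsilon K\le\mathbb E\,\ell(x(y))\le\mathbb E\,\mathcal Q(x(y))\le\frac1\lambda\sum_{k=1}^K\Pr\big(A_k(y)=\bar A_k\big). \tag{8}$$

Let $J$ be the set of lanes $k$ such that $Z_k(u_t)\ne Z_k(u_t')$ for some $t$. For such $k$ and $t$, condition on all letters of $y$ except $y_t$. By (6), at most one of the two choices of $y_t$ gives $A_k(y)=\bar A_k$. The right-hand side of (8) is therefore at most $m-|J|/(2\lambda)$, and so $|J|\le\eta K/2$.

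Suppose that neither lane $k$ nor the preceding lane of its route, if there is one, belongs to $J$. Then $z_k(u_t)=z_k(u_t')$ for all $t$, so lane $k$ is identical in both solutions. The set $I$ of lanes that differ thus has size at most $2|J|\le\eta K$.

Given $u$, there are at most $2^K$ choices of $I$. Each of the $rT$ bijections of $u'$ then has at most $|I|!\le(K!)^{|I|/K}\le(K!)^\eta$ choices. □

**Theorem 5.3.** *As $M=\min\{1/\varepsilon,n/m\}$ tends to infinity, with $\varepsilon=0$ allowed,*

$$\ln N(n,m,\varepsilon)=(1+o(1))\;n\ln\min\{m/\varepsilon,\,n\}.$$

*Proof.* The upper bound was proved in Section 4.3. By (7) and Lemma 5.2,

$$N(n,m,\varepsilon)\ge\frac{(K!)^{(1-\eta)rT}}{(2TK^r)^K}. \tag{9}$$

Take $\lambda=\lfloor M/\ln M\rfloor$. Then $\eta\to0$, $K\to\infty$ and $n/K\to\infty$. Take

$$r=\big\lfloor\sqrt{n/K}\big\rfloor,\qquad T=\Big\lfloor\frac{n/K-2}{r+1}\Big\rfloor.$$

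The condition on $n$ holds, both $r$ and $T$ tend to infinity, and $rTK=(1-o(1))n$.

Since $K!\ge(K/e)^K$, the logarithm of the numerator of (9) is at least $(1-o(1))n\ln K$. That of the denominator is $K\ln(2T)+rK\ln K=o(n\ln K)$. Finally, $\ln K=(1-o(1))\ln(mM)$ and $mM=\min\{m/\varepsilon,n\}$. □

In particular, when $m=o(n)$, an exact description of the recourse cost can require $n^{(1-o(1))n}$ inequalities. The routing constraints need only $2^{O(n)}$.

Bound (9) also measures the value of splitting the recourse variable by route. Fix $0<\varepsilon<1/16$, take $\lambda=1$, and let $m$ and $n/m$ tend to infinity. Every ε-tight family then has at least $m^{(1-16\varepsilon-o(1))n}$ members. The route-split formulation of [3] uses one inequality per partial route. By Lemma 4.1, it reaches the same accuracy with at most $(6/\varepsilon)^n$ inequalities, since each customer either has a block number or is absent.

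### 5.3 Identically distributed demands and disaggregated cuts

The disaggregated method replaces Θ with $\sum_i\theta_i$, where $\theta\ge0$. Consider an inequality $\sum_{i\in S}\theta_i\ge\ell(x)$ with ℓ affine. We call it a *subroute cut* if, for every $x\in X$, the set $S$ can be partitioned into subpaths of $x$ whose recourse costs as separate routes sum to at least $\ell(x)$.

The path and set cuts of [12] and the edge-set cuts of [9] are of this kind. So is every LBF, by taking $S$ to be the whole customer set. A family of subroute cuts is *ε-tight* if it implies $\sum_i\theta_i\ge\mathcal Q(x)-\varepsilon\,cx$ at every $x\in X$.

**Theorem 5.4.** *Let $M=\min\{1/\varepsilon,n\}$ tend to infinity. There are single-vehicle instances on a line, with identically distributed Poisson demands, on which every ε-tight family of subroute cuts has at least $M^{(1/30-o(1))n}$ members.*

*Proof.* Let $D=1$ and $\mu_i=1/n$ for all $i$. Then $\Phi(u)=u-1+e^{-u}$. The expected number of failures at position $j$ is $p_j=\Phi(j/n)-\Phi((j-1)/n)$. Since $\Phi'\le1$ and $\Phi''\ge1/e$ on $[0,1]$,

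$$p_j\le\frac1n,\qquad p_{j+1}-p_j\ge\frac1{en^2}. \tag{10}$$

Serving a subpath as a separate route moves its customers to earlier positions, which cannot increase their contribution to (2). Hence the right-hand side of every subroute cut is an LBF.

Put $K=\lfloor(M/5000)^{1/5}\rfloor$ and $T=\lfloor n/(6K)\rfloor\ge n/(12K)$. For $k=1,\dots,K$, place a cluster $C_k$ of $T$ customers at the point $k/K$. Place the depot and all other customers at 0. Name $2KT$ of the latter $e_{tj}$ and $e'_{tj}$, for $1\le t\le T$ and $1\le j\le K$.

Given permutations $\sigma_1,\dots,\sigma_T$ of $\{1,\dots,K\}$, let lane $k$ be

$$e_{1,\sigma_1(k)},\dots,e_{T,\sigma_T(k)},\ C_k,\ e'_{T,\sigma_T(k)},\dots,e'_{1,\sigma_1(k)}.$$

The tour $x(\sigma)$ visits lanes $1,\dots,K$ and then the remaining customers. The order within clusters and among the remaining customers is fixed. The tour has cost $K+1\le2K$.

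All clusters lie in the first half of the tour, so this orientation is the cheaper one. Let $\omega_k$ be the sum of the $p_j$ over the middle $T$ positions of lane $k$. Every $x(\sigma)$ has recourse cost $Q_0=\frac2K\sum_kk\,\omega_k$. By (10),

$$\omega_{k+1}-\omega_k\ge\frac{3T^2}{en^2}\ge\frac1{144K^2}.$$

*Step 1: no LBF exceeds $Q_0-1/(72K^3)$ at two of these tours.* Suppose that $\sigma_t\ne\sigma_t'$. For each $j$, both tours contain a subpath from $e_{tj}$ to $e'_{tj}$. These $K$ subpaths have equal numbers of customers, and together they cover the same set in both tours. Exchanging the two systems of subpaths gives tours $y,y'$ with $y+y'=x(\sigma)+x(\sigma')$.

In each new tour, lane $k$ holds cluster $C_{\pi(k)}$ for some permutation π other than the identity. Its recourse cost is below $Q_0$ by at least

$$\frac2K\sum_{k=1}^K\omega_k\big(k-\pi(k)\big)=\frac2K\sum_{k=1}^{K-1}(\omega_{k+1}-\omega_k)\sum_{i>k}\big(i-\pi(i)\big)\ge\frac1{72K^3},$$

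because the inner sums are non-negative integers, not all zero. Step 1 follows from $\ell(y)+\ell(y')=\ell(x(\sigma))+\ell(x(\sigma'))$. The calculation also shows that $Q_0\ge1/(72K^3)$.

*Step 2: some cut of an ε-tight family exceeds this value at each $x=x(\sigma)$.* Let $\theta_i^0$ be the contribution of customer $i$ to (2), so that $\sum_i\theta_i^0=Q_0$. Every cut satisfies $\ell(x)\le\sum_{i\in S}\theta_i^0$.

Let $v$ be the first customer of $C_1$, and put $\tau=1/(33K)\le T/(en)$. If $v\notin S$, a subpath within $S$ either precedes $v$ and has recourse cost zero, or moves forward by more than $T$ positions when served separately. By (10), such a cut satisfies $\ell(x)\le(1-\tau)\sum_{i\in S}\theta_i^0$.

Let $\bar\ell$ be the maximum of 0 and of all right-hand sides at $x$. Start from $(1-\tau)\theta^0$ and add $\tau\bar\ell$ to coordinate $v$. The resulting vector satisfies every cut. Tightness gives $(1-\tau)Q_0+\tau\bar\ell\ge Q_0-2\varepsilon K$. Since $\varepsilon\le1/(5000K^5)$,

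$$\bar\ell\ge Q_0-66\varepsilon K^2>Q_0-\frac1{72K^3}\ge0.$$

This proves Step 2.

The family therefore has at least $(K!)^T=M^{(1/30-o(1))n}$ members. □

## 6. Lower bounds for partial-route inequalities

An algorithm may stop before its cuts are ε-tight, since it only needs to certify a gap. We now show that for partial-route inequalities this does not help in the worst case. Throughout this section $m=1$, and any valid choice of $L$, $P$ and $W_h$ in (3) is allowed. An optimality cut excluding a single tour is counted as the inequality of a partial route with singleton blocks, which serves equally well in a certificate.

### 6.1 Two instances

Take λ cycles $(0,v_i,w_i,v_i',0)$, called *petals*, and a two-edge path from 0 to a customer $b$. They meet only at the depot. All edges have length 1, and costs are shortest-path distances. The $3\lambda$ vertices $v_i,w_i,v_i'$ are customers. The other $n-3\lambda-1$ customers are *local*: they are located at the depot and have zero demand.

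- In the *general instance*, $D=6\lambda$ and the petal customers have demand 1. The demand of $b$ is 0 with probability $1/2$, and $D-3i+3/2$ with probability $1/(2\lambda)$ for $i=1,\dots,\lambda$. In the latter event the only failure occurs at $b$ or at the $(3i-1)$th petal customer visited, whichever comes later. We put $\kappa=1/\lambda$.
- In the *Poisson instance*, $D=1$, the petal customers have Poisson demands of mean $1/(3\lambda)$, and $b$ has zero demand. We put $\kappa=1/(13\lambda^2)$.

All tours are feasible in both instances. A tour corresponds to a closed walk in a bipartite graph, so its length is even. The walk uses at least four edges in each petal and four on the path to $b$.

A tour of length $4\lambda+4$ must go once around each petal. It therefore serves the petal's three customers consecutively, with $w_i$ in the middle. All such tours have the same recourse cost $Q_0$ in both orientations. We have $Q_0=2$ in the general instance and $Q_0\le4\Phi(1)=4/e$ in the Poisson instance. Every other tour has length at least $4\lambda+6$. Hence

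$$z^*=4\lambda+4+Q_0\le10\lambda.$$

Let $q=\lfloor(n-1)/\lambda\rfloor-3$, assumed positive, and choose $\nu=\lambda q\ge n-4\lambda$ local customers. A *target* is a tour that visits $b$ and then, for $i=1,\dots,\lambda$, a *run* of $q$ chosen customers followed by $v_i,w_i,v_i'$. The other local customers come last in a fixed order. There are $\nu!$ targets, all optimal.

Interchanging $v_i$ and $w_i$ in a target lowers its recourse cost in this orientation by at least κ. In the general instance, the decrease is $2/(2\lambda)$. In the Poisson instance, it is twice a second difference of Φ with step $1/(3\lambda)$, hence at least $2/(9e\lambda^2)$. The decreases from different petals add up.

### 6.2 Counting the inequalities

**Lemma 6.1.** *Suppose that $\eta=10\varepsilon/\kappa<1$ and that a family $\mathcal F$ of inequalities (3) certifies the gap ε. Then*

$$|\mathcal F|\ge\tfrac12\big(\lambda^{1-2\eta}/e\big)^\nu.$$

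*If every partial route used has at most $s$ UVSs, then also*

$$|\mathcal F|\ge\tfrac12\big(\nu^{1-\eta-s/\lambda}/e\big)^\nu.$$

*Proof.* At each target, some right-hand side is at least $Q_0-\varepsilon z^*\ge Q_0-\eta\lambda\kappa$. Interchanging in all petals shows that $L\le Q_0-\lambda\kappa$, which is smaller. The target is therefore compatible with a partial route $h$ of the family satisfying $P_h^*\ge Q_0-\eta\lambda\kappa$.

Fix such an $h$ and one of the two directions in which a target may follow it. The blocks then occupy fixed intervals of positions. At most ηλ petals lie entirely within a block. Otherwise, interchanging in these petals would give a compatible tour of recourse cost below $P_h^*$.

Consider the blocks that meet a run. Suppose that block $B$ meets $j_B$ runs and contains $n_B$ of their positions. It contains the $j_B-1$ petals between these runs, so

$$\sum_B(j_B-1)\le\eta\lambda,\qquad n_B\le j_Bq.$$

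At most $\prod_Bn_B!$ targets follow $h$ in the given direction.

The blocks with $j_B\ge2$ contain at most $2\eta\nu$ run positions. Use $n_B!\le(\lambda q)^{n_B}$ for these blocks and $n_B!\le q^{n_B}$ for the others. This gives $\prod_Bn_B!\le q^\nu\lambda^{2\eta\nu}$.

If $h$ has at most $s$ UVSs, they contain at most $(s+\eta\lambda)q$ run positions. This gives $\prod_Bn_B!\le\nu^{(\eta+s/\lambda)\nu}$.

Both claims follow by dividing $\nu!\ge(\nu/e)^\nu$ by twice the corresponding bound. □

**Theorem 6.2.** *Consider single-vehicle instances, with integer capacity in the Poisson case.*

*(a) The worst-case number of inequalities (3) needed to certify the gap ε is $M^{(1+o(1))n}$ as $M\to\infty$. Here $M=\min\{1/\varepsilon,n\}$ for arbitrary demands, and $M=\min\{1/\sqrt\varepsilon,n\}$ for Poisson demands.*

*(b) Fix an integer $s\ge1$ and allow at most $s$ UVSs per partial route. If $\varepsilon\le1/(160s)$, some instances require at least $n^{(1/2-o(1))n}$ inequalities to certify the gap ε, as $n\to\infty$. The same holds with Poisson demands if $\varepsilon\le1/(8320s^2)$.*

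*Proof.* We have $\eta=10\varepsilon\lambda$ in the general instance and $\eta=130\varepsilon\lambda^2$ in the Poisson instance.

For (a), take $\lambda=\lfloor M/\ln M\rfloor$. Then $\eta\to0$ and $\nu=(1-o(1))n$, so the first bound of Lemma 6.1 is $M^{(1-o(1))n}$. Section 4.3 gives the matching upper bound.

For (b), take $\lambda=4s$. Then $\eta\le1/4$ and $s/\lambda=1/4$, and the second bound of Lemma 6.1 applies. □

Taking $s=1$ shows that α-routes can require $n^{(1/2-o(1))n}$ cuts to certify a gap of $1/160$. By Theorem 4.3, general partial routes always certify this gap with $2^{O(n)}$ cuts when $m=1$.

## 7. Conclusions

We have quantified the trade-off observed by Jabali et al. [4] between the strength of a partial-route bound and the number of solutions to which it applies. For one vehicle and a fixed accuracy ε, the worst-case number of cuts falls from $n^{\Theta(n)}$ to $2^{O(n)}$ once a partial route may contain on the order of $1/\varepsilon$ UVSs. For Poisson demands, the threshold is of order $1/\sqrt\varepsilon$. For general demands and a single recourse variable, no other kind of LBF improves on δ-routes in the leading term of the logarithm of the worst-case size of an ε-tight family.

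These are worst-case results about accuracy at integer solutions. They do not address linear relaxations or running times, and the lower bounds do not cover formulations with other auxiliary variables, such as that of [11]. Two questions remain. The first is the best constant in the exponent for arbitrary LBFs under Poisson demands, where Theorems 4.3 and 5.4 determine only the order. The second is the computational value of δ-routes, which could be tested by applying either aggregation rule to the chains of a fractional solution.
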